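# The Accelerated Linearized Bregman Method Solves Random Linear Programs at the Optimal Rate $\epsilon^{-1/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the first-order complexity of linear programming with a Gaussian constraint matrix. In the worst case, accuracy $\epsilon$ costs $\Theta(1/\epsilon)$ matrix-vector products. We show that, with high probability, a restarted accelerated linearized Bregman (ALB) method needs only $O(\epsilon^{-1/3}\log(1/\epsilon))$ products, with a constant that does not depend on the dimension. This holds for Todd's random linear programs and for basis pursuit with noisy Gaussian measurements. For random linear programs we also prove that no algorithm improves the exponent $1/3$, and that $O(n\log(1/\epsilon))$ iterations suffice at every accuracy. The analysis rests on a new cubic error bound.

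## 1. Introduction

We study problems of the form
$$\min_{x\in\mathbb R^n}J(x)\quad\text{s.t.}\quad Ax=b,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ and $J$ is polyhedral and convex. We consider two instances. *Linear programming* has $J(x)=c^\top x$ for $x\ge0$ and $J(x)=+\infty$ otherwise. *Basis pursuit* has $J(x)=\|x\|_1/\sqrt n$. The data will be scaled so that $A$, a primal solution $x^*$ and a dual solution $y^*$ have norms $O(1)$. We call $x$ *$\epsilon$-optimal* if
$$J(x)-J(x^*)\le\epsilon\qquad\text{and}\qquad\|Ax-b\|\le\epsilon .$$

The linearized Bregman method [22] is gradient descent on the dual of the problem obtained by adding $\frac1{2\mu}\|x\|^2$ to $J$. Huang, Ma and Goldfarb [11] accelerated it and proved an $O(1/\sqrt\epsilon)$ bound for this regularized problem. They left the approximate solution of linear programs for future work. For (1.1) itself their bound gives only $O(1/\epsilon)$, because $\mu$ must in general be of order $1/\epsilon$. In the worst case no method based on products with $A$ and $A^\top$ does better [15, 16].

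Linear rates are known for the linearized Bregman method [13] and for restarted primal-dual methods [4], but they involve condition numbers that can be exponentially large. This has led to probabilistic analyses. Anagnostides and Sandholm [2] proved polynomial smoothed bounds for matrix games. The work closest to ours is that of Xiong [21], who studied the restarted primal-dual hybrid gradient method on Todd's model [19]. For Gaussian data and $m$ proportional to $n$, he obtained $\tilde O(n^{2.5})+O(n\log(1/\epsilon))$ iterations. Dimension-free linear rates are known when $b$ measures an exactly sparse, recoverable signal [17]. That is a highly degenerate linear program, whereas here $x^*$ has $m$ nonzero entries.

We prove three results for Gaussian $A$ with $m/n$ bounded away from $0$ and $1$.

- A restarted ALB method takes $O(\epsilon^{-1/3}\log(1/\epsilon))$ iterations whenever $\epsilon\ge C(\log n/n)^3$. This holds for random linear programs (Theorem 3.3) and for basis pursuit (Theorem 4.3).
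- For random linear programs and any $\epsilon$, it takes $O(n\log(1/\epsilon))$ iterations (Theorem 3.4). The $n^{2.5}$ term of [21] is absent.
- In high dimension, every randomized algorithm needs $\Omega(\epsilon^{-1/3}/\sqrt{\log(1/\epsilon)})$ products on random linear programs (Theorem 5.2).

The exponent has a geometric source: a feasible point at distance $r$ from $x^*$ has excess cost at least of order $r^3$. Aldous and Percus [1] predicted the same exponent, by nonrigorous methods, for random matching and traveling salesman problems. The usual Gaussian width argument [8, 9] does not give it directly, since a vertex solution has as many free variables as equations. We first eliminate all but the $k$ smallest basic variables, and then apply that argument to the $k$ remaining equations, for every scale $k$.

Section 2 presents the method and bounds its complexity under an error bound. Section 3 proves the error bound for random linear programs, and Section 4 extends it to basis pursuit. Section 5 contains the lower bound, and Section 6 concludes.

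## 2. The Restarted Accelerated Linearized Bregman Method

In this section $\|A\|\le3$. Put $\mathcal L(x,y)=J(x)-\langle y,Ax-b\rangle$ and $v^*=A^\top y^*\in\partial J(x^*)$. We measure progress by the primal and dual Bregman distances
$$D(x)=J(x)-J(x^*)-\langle v^*,x-x^*\rangle,\qquad D^*(v)=J^*(v)+J(x^*)-\langle v,x^*\rangle ,$$
where $J^*$ is the conjugate of $J$. Both are nonnegative, and
$$\mathcal L(x,y)=J(x^*)+D(x)-\langle y-y^*,Ax-b\rangle.\tag{2.1}$$

Algorithm 1 is the ALB method of [11] with a movable center, as in [6], and with primal averaging, as in [20].

> **Algorithm 1:** $\mathrm{ALB}(J,x_c,y_c,K)$
>
> 1. Set $\mu=K/6$, $\tau=1/(9\mu)$, $\theta_0=1$, $y^0=\tilde y^0=y_c$, $\bar x^0=x_c$.
> 2. For $k=0,\dots,K-1$, let $\theta_{k+1}>0$ solve $\theta_{k+1}^2=(1-\theta_{k+1})\theta_k^2$, and set
> $$\begin{aligned}w^{k+1}&=\arg\min_w\ \mathcal L(w,\tilde y^k)+\tfrac1{2\mu}\|w-x_c\|^2,\\ y^{k+1}&=\tilde y^k-\tau(Aw^{k+1}-b),\\ \tilde y^{k+1}&=y^{k+1}+\theta_{k+1}(\theta_k^{-1}-1)(y^{k+1}-y^k),\\ \bar x^{k+1}&=(1-\theta_k)\bar x^k+\theta_kw^{k+1}.\end{aligned}$$
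> 3. Return $(\bar x,\bar y)=(\bar x^K,y^K)$.

The next lemma is a standard primal-dual form of [11, Theorem 3.4]; see [20].

**Lemma 2.1.** *Let $\eta=3/K$. For all $x$ and $y$,*
$$\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le\eta\big(\|x-x_c\|^2-\|\bar x-x_c\|^2+\|y-y_c\|^2\big).\tag{2.2}$$

*Proof.* Note that $\eta=1/(2\mu)$. Let $\mathcal L_\mu(x,y)=\mathcal L(x,y)+\eta\|x-x_c\|^2$ and $G_\mu(y)=-\min_x\mathcal L_\mu(x,y)$. The gradient of $G_\mu$ is $(1/\tau)$-Lipschitz, and its linearization at $\tilde y^k$ is $-\mathcal L_\mu(w^{k+1},\cdot)\le G_\mu$. Hence, for all $y'$,
$$G_\mu(y^{k+1})\le-\mathcal L_\mu(w^{k+1},y')+\tfrac1{2\tau}\big(\|y'-\tilde y^k\|^2-\|y'-y^{k+1}\|^2\big).$$
Put $z^0=y_c$ and $z^{k+1}=y^k+(y^{k+1}-y^k)/\theta_k$, so that $\tilde y^k=(1-\theta_k)y^k+\theta_kz^k$. Take $y'=(1-\theta_k)y^k+\theta_ky$. By convexity, $E_k=G_\mu(y^k)+\mathcal L_\mu(\bar x^k,y)$ satisfies
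$$E_{k+1}\le(1-\theta_k)E_k+\tfrac{\theta_k^2}{2\tau}\big(\|y-z^k\|^2-\|y-z^{k+1}\|^2\big),$$
where the first term is absent for $k=0$. Divide by $\theta_k^2$ and sum. Since $\theta_{K-1}\le2/K$, we get $E_K\le\eta\|y-y_c\|^2$, which implies (2.2). ∎

**Lemma 2.2.** *If $\|x_c-x^*\|\le r$ and $\|y_c-y^*\|\le r$, then for some $v$,*
$$\|A\bar x-b\|,\ \|A^\top\bar y-v\|\le6\eta r\qquad\text{and}\qquad D(\bar x),\ D^*(v)\le6\eta r^2 .$$

*Proof.* Take $x=x^*$ in (2.2) and maximize over $\|y-y^*\|\le r$. By (2.1), $D(\bar x)+r\|A\bar x-b\|\le5\eta r^2$.

Taking $y=y^*$ instead gives $J(x^*)-\mathcal L(x,\bar y)\le\eta(2\|x-x^*\|^2+3r^2)$ for all $x$. Let $x'$ minimize $\mathcal L(x,\bar y)+4\eta\|x-x^*\|^2$. Then $v=A^\top\bar y-8\eta(x'-x^*)$ lies in $\partial J(x')$, so
$$0\le D^*(v)=J(x^*)-\mathcal L(x',\bar y)-8\eta\|x'-x^*\|^2\le3\eta r^2-6\eta\|x'-x^*\|^2 .$$
Thus $\|x'-x^*\|\le r/\sqrt2$, and the dual bounds follow. ∎

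Let $t_0=(\log n)/n$. We say that (1.1) satisfies the **cubic error bound** with constant $\Theta\ge1$ if $\|x^*\|,\|y^*\|\le\Theta$ and, for all $x,y,v$ and all $t\in[t_0,1]$,
$$\|x-x^*\|\le\Theta\Big(\frac{\|Ax-b\|}t+\frac{D(x)}{t^2}+t\Big),\tag{2.3}$$
$$\|y-y^*\|\le\Theta\Big(\frac{\|A^\top y-v\|}t+\frac{D^*(v)}{t^2}+t\Big).\tag{2.4}$$

Under this condition, $O(1/r)$ iterations will give a Bregman distance $r^3$ but a residual of only $r^2$. A second phase reduces the residual while staying in a level set of the Lagrangian. It uses the extension of ALB to convex constraints in [11, Section 4]. Write $K(r)=\lceil2400\,\Theta^3/r\rceil$, and let $\iota_X$ be the indicator function of $X$.

> **Algorithm 2:** Restarted ALB
>
> 1. Set $(\hat x,\hat y)=(0,0)$ and $r=\Theta$.
> 2. Set $(\hat x,\hat y)=\mathrm{ALB}(J,\hat x,\hat y,K(r))$. If $7\Theta^2r^3>\epsilon$, halve $r$ and repeat this step.
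> 3. Set $X=\{x:\mathcal L(x,\hat y)\le\mathcal L(\hat x,\hat y)+3\Theta^2r^3\}$ and $x_0=\hat x$.
> 4. For $0\le i<\lceil\log_2(1/r)\rceil$, let $x_{i+1}$ be the primal output of $\mathrm{ALB}(\iota_X,x_i,0,K(r))$. Return the last point.

Each iteration uses one product with $A$ and one with $A^\top$. In both of our instances, projection onto $X$ is a thresholding step with a scalar multiplier that can be found by sorting. So the remaining work is $O(n\log n)$ per iteration, with $O(n)$ storage.

**Theorem 2.3.** *Suppose that the cubic error bound holds and $13000\,\Theta^5t_0^3\le\epsilon\le1/2$. Then Algorithm 2 returns an $\epsilon$-optimal solution after $O(\Theta^4\epsilon^{-1/3}\log(\Theta/\epsilon))$ iterations.*

*Proof.* Every radius used satisfies $t_0\le r/(6\Theta)\le1$, and $\eta\le r/(800\Theta^3)$. Suppose that a call in Step 2 starts within distance $r$ of $x^*$ and of $y^*$. Apply Lemma 2.2 and (2.3)–(2.4) with $t=r/(6\Theta)$. Both new distances are at most
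$$36\Theta^2\eta+216\Theta^3\eta+r/6\le r/2 .$$
By induction, Step 2 ends with $r\le\Theta^{-2/3}$ and
$$\|\hat x-x^*\|,\ \|\hat y-y^*\|\le r,\qquad\|A\hat x-b\|\le r^2,\qquad D(\hat x)\le r^3.$$
By (2.1), $-r^3\le\mathcal L(\hat x,\hat y)-J(x^*)\le2r^3$.

Next we show that $AX$ contains a ball around $b$. Let $\|e\|\le r^2$. Linear programming duality and (2.4) with $t=r\sqrt\Theta$ give
$$\min\{D(x):Ax=b+e\}=\sup_y\{\langle y-y^*,e\rangle-D^*(A^\top y)\}\le\Theta^2r^3 .$$
Let $x(e)$ be a minimizer. Then $x(e)\in X$ by (2.1), and $\|x(e)-x^*\|\le3\Theta^3r$ by (2.3) with $t=r$.

Put $\rho_i=\|Ax_i-b\|$ and $a_i=\|x_i-x^*\|+3\Theta^3r$. Choose $e$ of length $r^2$ opposite to $Ax_i-b$. The segment from $x_i$ to $x(e)$ contains a point $x'\in X$ with $Ax'=b$ and $\|x'-x_i\|\le a_i\rho_i/r^2$. Apply (2.2) to $\iota_X$ with $x=x'$, and optimize over $y$. This yields
$$\frac{\rho_{i+1}^2}{4\eta^2}+\|x_{i+1}-x_i\|^2\le\Big(\frac{a_i\rho_i}{r^2}\Big)^2 .$$
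We have $a_0\le4\Theta^3r$ and $\prod_{i\ge0}(1+2^{-i})<5$. Induction therefore gives $\rho_i\le2^{-i}r^2$ and $a_{i+1}\le(1+2^{-i})a_i\le20\Theta^3r$.

The output $x$ thus satisfies $\|Ax-b\|\le r^3\le\epsilon$. Since $x\in X$,
$$J(x)=\mathcal L(x,\hat y)+\langle\hat y,Ax-b\rangle\le J(x^*)+(3+\Theta+3\Theta^2)r^3\le J(x^*)+\epsilon .$$
The final $r$ is of order $(\epsilon/\Theta^2)^{1/3}$, and summing the lengths of the calls gives the iteration count. ∎

## 3. Iteration Complexity for Random Linear Programs

From now on $A$ has independent $N(0,1/n)$ entries and $\gamma n\le m\le(1-\gamma)n$. We fix $\gamma>0$, $\kappa\ge1$ and a failure probability $\delta$. The letter $C$ denotes constants that depend only on these parameters, and $n$ is assumed large in terms of them.

Call a list of numbers *$\kappa$-regular* if its $i$-th smallest element is at least $i/(\kappa n^{3/2})$ for all $i$, and at most $\kappa i/n^{3/2}$ for $i\le n/\kappa$.

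**Model LP.** Fix an index set $B$ of size $m$ and $\kappa$-regular lists $(\alpha_i)_{i\in B}$ and $(\beta_j)_{j\notin B}$. Extend both by zeros to vectors in $\mathbb R^n$. Let $\|y^*\|\le\kappa$, and set $x^*=\alpha$, $b=Ax^*$ and $c=A^\top y^*+\beta$.

In the Gaussian version of Todd's model [19, 21], rescaled, the $\alpha_i$ and $\beta_j$ are independent copies of $|N(0,1/n)|$. Binomial tail bounds show that the two conditions at index $i$ fail with probability at most $(C/\kappa)^i+e^{-\kappa i/C}$, with $C$ depending only on $\gamma$. So for large $\kappa$ that model is a mixture of instances of Model LP, outside an event of probability $\delta$.

We use four standard facts. In them, $G$ is a standard Gaussian matrix, $T$ is a subset of the unit ball, and $\omega(T)=\mathbb E\sup_{h\in T}\langle g,h\rangle$ is its Gaussian width.

- **(F1)** If $G$ is $d\times n$ with $d\le n$, its singular values lie within $\sqrt d+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$.
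- **(F2)** (Gordon [9]) If $G$ has $d$ rows, then $\|Gh\|\ge\sqrt{d-1}-\omega(T)-u$ for all unit vectors $h\in T$, except with probability $e^{-u^2/2}$.
- **(F3)** (Chevet's inequality and Gaussian concentration) For a fixed matrix $Z$, we have $\sup_{h\in T}\|ZGh\|\le\|Z\|_F+\|Z\|(\omega(T)+u)$, except with probability $e^{-u^2/2}$.
- **(F4)** [10, Proposition 10.4] If $G$ is $d\times(d-k)$ with $4\le k\le d-2$, then $\|G^+\|\le C\sqrt d/k$ and $\|G^+\|_F\le C\sqrt{d/k}$, except with probability $Ce^{-k}$.

By (F1), we may assume that the singular values of $A$ lie in $[1/C,3]$.

The following lemma is the main step. The matrix $R$ in it is needed only in Section 4. We write $a_-=\max(-a,0)$.

**Lemma 3.1.** *Let $\gamma n\le|B|\le(1-\gamma)n$, and let $(\alpha_i)_{i\in B}$ and $(\beta_j)_{j\notin B}$ be $\kappa$-regular. Fix signs $s_i$ and an $n\times n$ matrix $R$ with $\operatorname{rank}R\le2$ and $\|R\|\le\kappa$. Put*
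$$\Delta(w)=\sum_{j\notin B}\beta_j|w_j|+\frac1{\sqrt n}\sum_{i\in B}(\alpha_i+s_iw_i)_- .$$
*Let $E$ be a uniformly random subspace of codimension $d$, where $|d-|B||\le1$. With probability at least $1-n^{-10}$, for all $z\in\mathbb R^n$ and $t\in[t_0,1]$,*
$$\|z\|\le C\Big(\frac{\operatorname{dist}(z,E)}t+\frac{\Delta(z+Rz)}{t^2}+t\Big).\tag{3.1}$$

*Proof.* After reflecting coordinates, we may assume $s_i=1$. Write $E=\ker G$ with $G$ a $d\times n$ standard Gaussian matrix. By (F1), $\|Gz\|\le3\sqrt n\operatorname{dist}(z,E)$.

Fix an integer $k\in[C_0\log n,\ n/C_0]$, where $C_0$ is large. We prove (3.1) for $t=k/n$ with failure probability $Ce^{-k/C}$. A union bound then suffices, since every $t\in[t_0,1]$ is within a constant factor of some such $k/n$.

*Step 1: the free variables.* Let $L=\lceil800\kappa^2\rceil$. Split the $Lk$ indices with the smallest $\alpha_i$ into $L$ groups of size $k$. Since $\|R\|_F^2\le2\kappa^2$, the rows of $R$ in some group $I$ form a matrix of norm at most $1/20$. Define
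$$F=\{z:\operatorname{supp}z\subset B\setminus I,\ Rz=0\}.$$
Then $k'=d-\dim F$ lies in $[k-1,k+3]$.

Write $z=f+h$ with $f\in F$ and $h\in F^\perp$. The vectors $z+Rz$ and $w=h+Rh$ agree on $I\cup B^c$. Let $\ell(j)$ be the position of $\beta_j$ in increasing order, and set
$$p(h)=\sum_{i\in I}(w_i)_-+\sum_{j\notin B}\frac{\ell(j)}k|w_j| .$$
This function is positively homogeneous. By regularity,
$$p(h)\le C\Big(\frac{k^2}{n^{3/2}}+\frac{n^{3/2}}k\Delta(z+Rz)\Big).\tag{3.2}$$

*Step 2: a width estimate.* Let $T=\{h\in F^\perp:\|h\|\le1,\ p(h)\le a\sqrt k\}$. We claim that $\omega(T)\le0.8\sqrt k$ for a small constant $a>0$.

For $h\in T$, the vector $h-w_{I\cup B^c}=h_{B\setminus I}-(Rh)_{I\cup B^c}$ is bounded and lies in a fixed subspace of dimension at most $4$. It therefore contributes at most $C$ to the width. For any $\lambda>0$, $i\in I$ and $j\notin B$,
$$g_iw_i\le\lambda(w_i)_-+\operatorname{dist}(g_i,[-\lambda,0])\,|w_i|,$$
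$$g_jw_j\le\frac{\lambda\ell(j)}k|w_j|+\Big(|g_j|-\frac{\lambda\ell(j)}k\Big)_+|w_j| .$$
For large $\lambda$ we have $\mathbb E\operatorname{dist}(g_i,[-\lambda,0])^2\le0.51$. Comparison with an integral gives $\sum_j\mathbb E(|g_j|-\lambda\ell(j)/k)_+^2\le k/\lambda$. Also $\|w_I\|\le1.05$ and $\|w\|\le1+\kappa$. By the Cauchy–Schwarz inequality,
$$\omega(T)\le C+\big(\lambda a+0.75+(1+\kappa)\lambda^{-1/2}\big)\sqrt k .$$
Choosing $\lambda$ large and then $a$ small proves the claim.

*Step 3: the reduced equations.* Condition on the restriction $G_F$ of $G$ to $F$. Let $\Pi$ project onto the orthogonal complement of its range. On $F^\perp$, the map $\Pi G$ is a standard Gaussian matrix with $k'$ rows. By (F2), $\|\Pi Gh\|\ge0.1\sqrt k$ for all unit vectors $h\in T$. Since $\Pi Gh=\Pi Gz$, homogeneity gives, for every $z$,
$$N(h):=\max\Big\{\|h\|,\frac{p(h)}{a\sqrt k}\Big\}\le\frac C{\sqrt k}\big(\|Gz\|+p(h)\big).$$

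*Step 4: back substitution.* We have $f=G_F^+(Gz-Gh)$ and $h\in N(h)T$. By (F3) with $u=\sqrt k$ and by (F4),
$$\|f\|\le C\frac{\sqrt n}k\|Gz\|+C\sqrt{\frac nk}\,N(h).$$
Hence $\|z\|\le C\frac{\sqrt n}k(\|Gz\|+p(h))$. Together with (3.2), this is (3.1) for $t=k/n$. ∎

**Theorem 3.2.** *With probability $1-o(1)$, Model LP satisfies the cubic error bound with a constant $\Theta$ that depends only on $\gamma$ and $\kappa$.*

*Proof.* For (2.3), apply Lemma 3.1 with $R=0$, $s_i=1$, $E=\ker A$ and $z=x-x^*$. We may assume $x\ge0$. Then $\Delta(z)=D(x)$ and $\operatorname{dist}(z,E)\le C\|Ax-b\|$.

For (2.4), exchange the roles of $(B,\alpha)$ and $(B^c,\beta)$, and take all signs equal to $-1$. Let $E$ be the row space of $A$ and $z=v-v^*$. We may assume $v\le c$. Then $\Delta(z)=D^*(v)$ and $\operatorname{dist}(z,E)\le\|A^\top y-v\|$. Finally, $\|y-y^*\|\le C(\|z\|+\|A^\top y-v\|)$. ∎

Theorems 2.3 and 3.2 give our first main result.

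**Theorem 3.3.** *In Model LP, the following holds with probability $1-o(1)$. For every $\epsilon\in[C(\log n/n)^3,\,1/2]$, Algorithm 2 returns an $\epsilon$-optimal solution within $C\epsilon^{-1/3}\log(1/\epsilon)$ iterations.*

For smaller $\epsilon$ we continue Step 2 with calls of a different length.

**Theorem 3.4.** *In Model LP, with probability at least $1-\delta$, restarted ALB finds an $\epsilon$-optimal solution within $Cn\log(1/\epsilon)$ iterations, for every $\epsilon\le1/2$.*

*Proof.* Let $G$ be an $m\times m$ standard Gaussian matrix and $g$ an independent standard Gaussian vector. Then $\|G^{-1}g\|$ has the law of $\|g\|/|g_0|$, where $g_0$ is an independent standard normal variable. Given $G$, the Paley–Zygmund inequality shows that $\|G^{-1}g\|^2\ge\frac12\|G^{-1}\|_F^2$ with probability at least $1/12$. It follows that $\|A_B^{-1}\|_F\le Cn$ with probability at least $1-\delta/3$.

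Let $A_j$ be the $j$-th column of $A$. Given the singular values of $A_B$, for $j\notin B$ and $i\in B$,
$$\mathbb E\|A_B^{-1}A_j\|^2=\|A_B^{-1}\|_F^2/n,\qquad\mathbb E\|A_B^{-\top}e_i\|^2=\|A_B^{-1}\|_F^2/m .$$
Regularity gives $\sum\alpha_i^{-2}+\sum\beta_j^{-2}\le Cn^3$. By Markov's inequality, outside a further event of probability $\delta/3$, we have $\|A_B^{-1}A_j\|\le Cn^2\beta_j$ and $\|A_B^{-\top}e_i\|\le Cn^2\alpha_i$ for all such $i$ and $j$. Now use the identities
$$x_B-x_B^*=A_B^{-1}\Big(Ax-b-\sum_{j\notin B}x_jA_j\Big),\qquad y-y^*=A_B^{-\top}\big((A^\top y-v)+(v-v^*)\big)_B .$$
After enlarging $\Theta$, they give
$$\|x-x^*\|\le\Theta\big(n\|Ax-b\|+n^2D(x)\big),\qquad\|y-y^*\|\le\Theta\big(n\|A^\top y-v\|+n^2D^*(v)\big).$$
By Lemma 2.2, a call of length $\lceil36\Theta(n+n^2r)\rceil$ therefore halves the radius $r$.

Run Step 2 while $r\ge6\Theta t_0$, and use these lengths afterwards. The output of a call with radius $r\le\epsilon/(2\Theta)$ is $\epsilon$-optimal, by Lemma 2.2 and (2.1). The total cost is $O(n\log n+n\log(1/\epsilon))$. This suffices when $\epsilon\le1/n$, and Theorem 3.3 covers larger $\epsilon$. ∎

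## 4. Extension to Basis Pursuit

**Model BP.** Let $J(x)=\|x\|_1/\sqrt n$ and $b=Ax^0+e$. Here $x^0$ is any fixed signal with $\|x^0\|\le\kappa$, and $e\sim N(0,I_m/n)$ is independent of $A$.

Up to scaling, this covers every signal at any fixed signal-to-noise ratio. The solution now depends on $A$, so we condition on it.

Almost surely the primal and dual solutions are unique and nondegenerate. That is, the support $B$ of $x^*$ has size $m$, and the *margins*
$$\alpha_i=|x_i^*|\quad(i\in B),\qquad\beta_j=n^{-1/2}-|v_j^*|\quad(j\notin B)$$
are positive. With probability $1-o(1)$,
$$\|x^*\|\le C,\qquad1/C\le\|y^*\|\le C.\tag{4.1}$$
The second bound follows from $\sqrt\gamma\le\|v^*\|\le1$. For the first, we have $J(x^*)\le J(A^+b)\le C$ and $x^*-A^+b\in\ker A$. By Kashin's theorem [12], with probability $1-o(1)$ every $z\in\ker A$ satisfies $\|z\|\le C\|z\|_1/\sqrt n$.

Let the columns of $Q$ be an orthonormal basis of $(y^*)^\perp$, chosen as a function of $y^*$. Write
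$$A=\frac{y^*v^{*\top}}{\|y^*\|^2}+QW,\qquad u=x^*-x^0,\qquad\Sigma=(I+uu^\top)^{-1}.$$

**Lemma 4.1.** *Given $(x^*,y^*,v^*)$, the matrix $G=\sqrt n\,W\Sigma^{-1/2}$ has a density with respect to the standard Gaussian law, and this density has $L^2$ norm at most $m$. For each support and sign pattern, $(x_B^*,y^*,v^*_{B^c})$ has density proportional to*
$$\chi\,\|y\|^{-n-2}(1+\|u\|^2)^{-(m-1)/2}\exp\Big(-\frac{n(\|v\|^2+\langle v,u\rangle^2)}{2\|y\|^2}\Big)\tag{4.2}$$
*on the set where $x_B$ has the given signs and $|v_j|<n^{-1/2}$ for $j\notin B$. Here $(1+\|u\|^2)^{-1}\le\chi\le1$.*

*Proof.* Fix $B$ and signs $s$. The pair $(x_B,y)$ solves $A(x-x^0)=e$ and $A_B^\top y=s/\sqrt n$. The Jacobian of this system is $\det(A_B)^2$, and the solution is optimal exactly when the stated inequalities hold.

For fixed $y$, the vector $v=A^\top y$ is $N(0,\|y\|^2I/n)$ and is independent of $W$. By the Kac–Rice formula [5, Chapter 6], the joint density of $(x_B,y,v_{B^c},W)$ is proportional to
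$$\|y\|^{-n-2}\exp\Big(-\frac{n(\|v\|^2+\langle v,u\rangle^2)}{2\|y\|^2}\Big)\ \det\begin{pmatrix}v_B^\top\\W_B\end{pmatrix}^2\exp\Big(-\frac n2\big(\|W\|_F^2+\|Wu\|^2\big)\Big).$$
The last exponential has integral proportional to $(1+\|u\|^2)^{-(m-1)/2}$. Once normalized, it is the law under which $G$ is standard Gaussian.

Under that law, the squared determinant is distributed as a constant times $\chi\det(G')^2$. Here $G'$ is a standard Gaussian matrix of order $m-1$, and $\chi=v_B^\top\operatorname{adj}(\Sigma_{BB})v_B/\|v_B\|^2$. All eigenvalues of $\Sigma_{BB}$ equal $1$, except one that lies in $[(1+\|u\|^2)^{-1},1]$. This gives (4.2).

Finally, $\det(G')^2$ is a product of independent chi-square variables with $1,\dots,m-1$ degrees of freedom. Hence $\mathbb E\det(G')^4/(\mathbb E\det(G')^2)^2=m(m+1)/2\le m^2$. ∎

**Lemma 4.2.** *There is a constant $\kappa'$ such that both lists of margins are $\kappa'$-regular with probability at least $1-\delta/2$.*

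*Proof.* Put $L_i=\sqrt n+n|x_i^0|$, so that $\sum_iL_i\le Cn^{3/2}$. Consider the logarithm of (4.2), without the factor $\chi$, on a region where $\|u\|$ and $1/\|y\|$ are bounded. Its derivative in $v_j$ is $O(L_j)$. Its derivative in $x_i$ is $O(L_i)$ as long as $|x_i|=O(n^{-1/2})$. On such a region $\chi$ is bounded above and below.

*Lower bounds on the margins.* Consider the event that (4.1) holds and all margins in a given set $S$ of $k$ indices are at most $h$. For each $i\in S$ with $hL_i\le1$, dilate that margin from $[0,h]$ to $[0,1/L_i]$. The image stays in the domain of (4.2), $\|u\|$ changes by at most $1$, and the density changes by a factor of at most $C^k$. So the event has probability at most $\prod_{i\in S}ChL_i$.

Summing over $S$ gives $(Chn^{3/2}/k)^k$. For $h=k/(\kappa'n^{3/2})$, this equals $(C/\kappa')^k$.

*Upper bounds on the margins.* For a large constant $M$, (4.1) implies that both sets
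$$T=\{i\in B:|x_i^*|,|x_i^0|\le M/\sqrt n\},\qquad T'=\{j\notin B:|x_j^0|\le M/\sqrt n\}$$
have at least $\gamma n/2$ elements. Condition on $B$, the signs, $T$, $y^*$ and $x^*_{B\setminus T}$, at values compatible with (4.1). Then $\|u\|$ is bounded whatever the remaining coordinates are. So each coordinate in $T\cup T'$, given all the others, has a density within constant factors of the uniform density on its range.

For $h\le n^{-1/2}$, the number of margins below $h$ in each list therefore dominates a binomial variable with mean at least $hn^{3/2}/C$. For $h=\kappa'k/n^{3/2}$ and $\kappa'$ large, this number is less than $k$ with probability at most $e^{-\kappa'k/C}$.

Sum both estimates over $k\ge1$ and take $\kappa'$ large. ∎

**Theorem 4.3.** *With probability at least $1-\delta$, Model BP satisfies the cubic error bound with a constant $\Theta$ that depends only on $\gamma$, $\kappa$ and $\delta$. On this event, for every $\epsilon\in[C(\log n/n)^3,\,1/2]$, Algorithm 2 returns an $\epsilon$-optimal solution within $C\epsilon^{-1/3}\log(1/\epsilon)$ iterations.*

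*Proof.* Condition on $(x^*,y^*,v^*)$ satisfying (4.1) and having regular margins. By Lemma 4.1 and the Cauchy–Schwarz inequality, an event of Gaussian probability $O(n^{-10})$ has conditional probability $O(n^{-4})$. We may therefore apply (F1) and Lemma 3.1 to $G$. The matrices $\Sigma^{\pm1/2}$ are bounded rank-one perturbations of $I$.

For (2.3), take $E=\ker G$, $z=\Sigma^{1/2}(x-x^*)$, $I+R=\Sigma^{-1/2}$ and $s_i=\operatorname{sgn}x_i^*$. Then
$$\operatorname{dist}(z,E)\le C\|W(x-x^*)\|\le C\|Ax-b\|,\qquad\Delta(z+Rz)=\Delta(x-x^*)\le D(x).$$

For (2.4), exchange the two lists, use the signs $-\operatorname{sgn}v_j^*$, and let $E$ be the row space of $G$. We may assume $\|v\|_\infty\le n^{-1/2}$. With $w=v-v^*$, we have $\Delta(w)=D^*(v)=-\langle x^*,w\rangle$.

Regularity gives $\langle x^*,v^*\rangle\ge1/C$. So $P=I-v^*x^{*\top}/\langle x^*,v^*\rangle$ is bounded, $Pv^*=0$, and $\|Pw-w\|\le CD^*(v)$. The vector $A^\top(y-y^*)$ is a multiple of $v^*$ plus $\Sigma^{1/2}\zeta$ for some $\zeta\in E$. Take
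$$z=\zeta+\Sigma^{-1/2}(v-A^\top y),\qquad I+R=P\Sigma^{1/2}.$$
Then $z+Rz=Pw$ and $\operatorname{dist}(z,E)\le C\|A^\top y-v\|$. Since $\Delta$ is $(\|x^*\|+1)$-Lipschitz, $\Delta(Pw)\le CD^*(v)$. Finally,
$$\|y-y^*\|\le C\big(\|w\|+\|A^\top y-v\|\big)\le C\big(\|z\|+D^*(v)+\|A^\top y-v\|\big),$$
so (3.1) gives (2.4). The iteration bound follows from Theorem 2.3. ∎

## 5. A Matching Lower Bound

We now allow any algorithm that receives $b$ and $c$ and accesses $A$ through adaptively chosen products with $A$ and $A^\top$. Its other computations are unrestricted.

We compare these products with observations of $x^*$ in Gaussian noise. This idea comes from Celentano, Montanari and Wu [7], who treat a class of Lipschitz iterations. Lower bounds for unrestricted adaptive products were developed, for eigenvector problems, in [18].

**Lemma 5.1.** *Fix $q\ge8$ and $\Lambda\ge1$. Let $x\in\mathbb R^m$ have independent entries $x_i\sim N(i/m,\tau_i^2)$, where $\tau_i=i/(\Lambda m)$. Let $G$ be an independent $m\times m$ standard Gaussian matrix. Suppose that $\hat x$ is computed from $Gx$ and $q$ adaptive products with $G$ or $G^\top$. Then, for an absolute constant $C$ and all large $m$,*
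$$\mathbb P\Big(\|\hat x-x\|<\frac{\sqrt m}{C\Lambda q},\ \|x\|^2\le4m\Big)\le e^{-m/(8q^2)} .$$

*Proof.* We may assume that the algorithm is deterministic and that round $t\le q$ computes $Gv_t$ and then $G^\top u_t$, with $(v_t)$ and $(u_t)$ orthonormal. Let $V_t$ and $U_t$ be the spans of the first $t$ vectors. Choose $v_{q+1}$ so that $\hat x\in V_{q+1}$. We also reveal $\rho=\|x\|^2$ at the start, and $\langle v_t,x\rangle$ when $v_t$ is chosen.

Let $x^{(t)}$ be the projection of $x$ onto $V_t^\perp$. The algorithm then knows
$$d_t=\|x^{(t)}\|,\qquad\lambda_t=\langle u_t,Gx^{(t)}\rangle/d_t^2,\qquad S_t=\sum_{s\le t}\lambda_s^2 .$$
Given $x$ and the past, the block of $G$ from $(V+\mathbb Rx)^\perp$ to $U^\perp$ is standard Gaussian, where $V$ and $U$ are the current spans. Consequently, the laws of $Gx$ and $Gv_t$ depend on $x$ only through revealed numbers. The new part of $G^\top u_t$ is
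$$z_t=\lambda_tx^{(t)}+\xi_t,\qquad\xi_t\text{ standard Gaussian on }(V_t+\mathbb Rx)^\perp .$$

*Step 1: a bound on $S_t$.* Let $e_0,\dots,e_q$ be the Gram–Schmidt basis of $x,v_1,\dots,v_q$. Let $g_0=Ge_0$, and let $g_j$ be the projection of $Ge_j$ onto $U_{j-1}^\perp$. Adding at most $q^2$ independent Gaussian coordinates turns the $g_j$ into independent standard Gaussian vectors. By (F1), $\|[g_0\cdots g_q]\|\le(1+3/q)\sqrt m$, except with probability $3e^{-m/(2q^2)}$.

Put $w_t=x^{(t)}/d_t^2$. For $s\le t$, the difference $w_t-w_s$ is orthogonal to $V_s$ and to $x$. So $w_t=\sum_{j\le t}\omega_je_j$, with coefficients that do not depend on $t$. Since $u_s\perp U_{j-1}$ for $j\le s$ and $u_s\perp g_j$ for $j>s$, we get $\lambda_s=\langle u_s,\sum_{j\le t}\omega_jg_j\rangle$. Bessel's inequality gives
$$\sqrt{S_t}\le(1+3/q)\sqrt m/d_t.\tag{5.1}$$

*Step 2: the posterior.* Consider the affine space on which $\langle v_s,\cdot\rangle$ takes its revealed value and $\langle z_s,\cdot\rangle=\lambda_sd_s^2$, for all $s\le t$. Let $\nu_t$ be the Gaussian measure on it whose density is proportional to the prior density times $e^{-S_t\|\cdot\|^2/2}$. Let $p_t$ be the density of $\|\cdot\|^2$ at $\rho$ under $\nu_t$.

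Let $\mathcal E_t$ be the event that $\rho\le4m$, $S_t\le m$, and each $z_s$ with $s\le t$ has a component of norm at least $1$ parallel to the affine space in force just before it is observed. The last condition fails with probability at most $qe^{-m}$.

We claim that the posterior after round $t$ is $\nu_t$ conditioned on $\|x\|^2=\rho$, and that
$$\mathbb E[\mathbf 1_{\mathcal E_t}/p_t]\le4m^{2t+1}.\tag{5.2}$$
Both statements are clear for $t=0$. Revealing $\langle v_t,x\rangle$ conditions $\nu_{t-1}$ on a linear equation. Call the resulting measure $\nu$ and the corresponding density $p$. By Bayes' formula, the conditional expectation of $1/p$ is at most $1/p_{t-1}$.

Now draw $x'\sim\nu$, and let $z$ be the projection of $\lambda_tx'+\xi$ onto $V_t^\perp$, with $\xi$ standard Gaussian. Given any $x'$ with $\|x'\|^2=\rho$, the variable $\zeta=\langle z,x'\rangle-\lambda_td_t^2$ is $N(0,d_t^2)$. The actual pair $(x,z_t)$ is distributed as $(x',z)$ conditioned on $\|x'\|^2=\rho$ and $\zeta=0$. Conditioning $x'$ on $z$ and on $\zeta=0$ produces $\nu_t$, which proves the first statement.

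By Bayes' formula, $z_t$ has density
$$\varphi(z)\,\psi(z)\,\sqrt{2\pi}\,d_t\,p_t/p,$$
where $\varphi$ is the density of $z$ and $\psi(z)$ is the density of $\zeta$ at $0$ given $z$. On $\mathcal E_t$, all precision matrices have norm at most $2\Lambda^2m^2$, so $\sqrt{2\pi}\,d_t\psi(z)\le m^2$. Integrating over $z$ proves (5.2).

*Step 3: the progress in one round.* Define
$$\sigma_0=8\Lambda,\qquad b_t=1-\frac{2\Lambda}{\sigma_t}-\frac2q,\qquad\sigma_{t+1}=\Big(1+\frac3q\Big)\frac{\sigma_t}{b_t}.$$
Then $b_t\ge1/2$ and $\sigma_{t+1}\le(1+3/q)((1+4/q)\sigma_t+4\Lambda)$. Hence $\sigma_q\le C\Lambda q$.

Suppose that $\mathcal E_t$ holds and $S_t\le\sigma_t^2$. Take two orthonormal eigenvectors $f_1,f_2$ of the covariance of $\nu_t$ with positive eigenvalues. Let $P$ project onto the orthogonal complement of $V_{t+1}+\operatorname{span}(f_1,f_2)$, so that $d_{t+1}\ge\|Px\|$.

Replacing $S_t$ by $\sigma_t^2$ can only decrease the covariance. After this replacement, the covariance of $Px$ has norm at most $\sigma_t^{-2}$ and trace at least
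$$\sum_{i=1}^m\frac1{\tau_i^{-2}+\sigma_t^2}-\frac{3q+3}{\sigma_t^2}\ge\frac m{\sigma_t^2}\Big(b_t+\frac1q\Big).$$
Here we used $\sum_i(1+\sigma_t^2\tau_i^2)^{-1}\le\pi\Lambda m/(2\sigma_t)$.

By Anderson's inequality [3], adding a mean or independent noise to a centered Gaussian cannot increase the probability of a symmetric convex set. For $c_i\ge0$ and independent standard normal $g_i$, [14, Lemma 1] gives $\mathbb P(\sum c_i(g_i^2-1)\le-2\|c\|\sqrt h)\le e^{-h}$. Together these imply
$$\nu_t\big(\|Px\|^2<mb_t/\sigma_t^2\big)\le e^{-m/(4q^2)} .$$
This event does not involve the coordinates along $f_1$ and $f_2$. Given all the other coordinates, $\|x\|^2$ has density at most $\Lambda^2m^2$. So the posterior probability that $d_{t+1}^2<mb_t/\sigma_t^2$ is at most $\Lambda^2m^2e^{-m/(4q^2)}/p_t$.

By (5.2), this failure has total probability at most $m^{2q+4}e^{-m/(4q^2)}$. If it does not occur and $t<q$, then (5.1) gives $S_{t+1}\le\sigma_{t+1}^2$. Induction from $S_0=0$ yields $\|\hat x-x\|\ge d_{q+1}\ge\sqrt{m/2}/\sigma_q$ on $\{\rho\le4m\}$, outside an event of probability $e^{-m/(8q^2)}$. ∎

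**Theorem 5.2.** *There is an absolute constant $C$ with the following property. For every small $\epsilon$, there are mixtures of instances of Model LP, with $n=2m$ and $\kappa=2$, on which any randomized algorithm using at most*
$$\frac{\epsilon^{-1/3}}{C\sqrt{\log(1/\epsilon)}}$$
*products with $A$ and $A^\top$ returns an $\epsilon$-optimal solution with probability $o(1)$ as $n\to\infty$.*

*Proof.* Let $q$ be the integer part of this bound, and put $\Lambda^2=8\log(64q^2)$. Draw $x$ as in Lemma 5.1, conditioned on $|x_i-i/m|\le i/(2m)$ for all $i$. This event has probability at least $e^{-m/(16q^2)}$ and implies $\|x\|^2\le4m$.

Set $B=\{1,\dots,m\}$, $\alpha_i=mx_i/n^{3/2}$, $\beta_{m+j}=j/n^{3/2}$ and $y^*=0$. Both lists are $2$-regular. The cost vector is deterministic, and the columns outside $B$ are independent of $(A_B,x)$. So Lemma 5.1 applies with $G=\sqrt nA_B$. With probability $1-o(1)$, the output is at distance at least $1/(C'\Lambda q)$ from $x^*$, where $C'$ is absolute.

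On the other hand, $y^*=0$ gives $D=J-J(x^*)$. By Theorem 3.2 and (2.3) with $t=\epsilon^{1/3}$, with probability $1-o(1)$ every $\epsilon$-optimal point lies within $3\Theta\epsilon^{1/3}$ of $x^*$. For large $C$, this is less than $1/(C'\Lambda q)$. ∎

## 6. Conclusions

On Gaussian linear programs, the first-order complexity of accuracy $\epsilon$ is $\epsilon^{-1/3}$ up to logarithmic factors, compared with $1/\epsilon$ in the worst case. The ALB method attains this rate once it is restarted and followed by a feasibility phase. The same upper bound holds for basis pursuit with noisy Gaussian measurements.

Our upper and lower bounds differ by a factor $\log^{3/2}(1/\epsilon)$, and the lower bound is proved only for linear programs. The restart schedule needs an upper bound on $\Theta$, and we have not optimized the constants. Non-Gaussian matrices and the regime $m=o(n)$ are not covered.

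## References

[1] D. Aldous and A. G. Percus, Scaling and universality in continuous length combinatorial optimization, *PNAS* 100 (2003).

[2] I. Anagnostides and T. Sandholm, Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis, *NeurIPS* (2024).

[3] T. W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proc. AMS* 6 (1955).

[4] D. Applegate, O. Hinder, H. Lu and M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, *Math. Program.* 201 (2023).

[5] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[6] S. Becker, E. Candès and M. Grant, Templates for convex cone problems with applications to sparse signal recovery, *Math. Program. Comput.* 3 (2011).

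[7] M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, *COLT* (2020).

[8] V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky, The convex geometry of linear inverse problems, *Found. Comput. Math.* 12 (2012).

[9] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, *Lecture Notes in Math.* 1317 (1988).

[10] N. Halko, P.-G. Martinsson and J. Tropp, Finding structure with randomness, *SIAM Rev.* 53 (2011).

[11] B. Huang, S. Ma and D. Goldfarb, Accelerated linearized Bregman method, arXiv:1106.5413 (2011).

[12] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977).

[13] M.-J. Lai and W. Yin, Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm, *SIAM J. Imaging Sci.* 6 (2013).

[14] B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection, *Ann. Statist.* 28 (2000).

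[15] A. Nemirovsky, Information-based complexity of linear operator equations, *J. Complexity* 8 (1992).

[16] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021).

[17] V. Roulet, N. Boumal and A. d'Aspremont, Computational complexity versus statistical performance on sparse recovery problems, *Inf. Inference* 9 (2020).

[18] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *STOC* (2018).

[19] M. J. Todd, Probabilistic models for linear programming, *Math. Oper. Res.* 16 (1991).

[20] P. Tseng, On accelerated proximal gradient methods for convex-concave optimization, manuscript (2008).

[21] Z. Xiong, High-probability polynomial-time complexity of restarted PDHG for linear programming, arXiv:2501.00728 (2025).

[22] W. Yin, S. Osher, D. Goldfarb and J. Darbon, Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing, *SIAM J. Imaging Sci.* 1 (2008).
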